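\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Nc}{\mathcal{N}}

\begin{document}

\title{Feedback through Overhearing: The Capacity Region of the Linear Deterministic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-hop interference channel of Chen, \"Ozg\"ur and Diggavi, in which each relay has an interference-free link to its destination and the sources obtain feedback only by overhearing the relays. For the linear deterministic model, earlier work gave the sum capacity of the symmetric network outside one parameter regime. We determine the whole capacity region, for arbitrary transfer matrices over any finite field. In particular, we obtain the sum capacity in the remaining regime, where it can lie strictly between the best earlier bounds. The region is given by explicit rank inequalities and is achieved by zero-error linear codes. We also show that it approximates the capacity region of the real single-antenna Gaussian network to within a constant. This constant is large, but it does not depend on any of the ten channel gains.
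\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a memoryless point-to-point channel unchanged \cite{Sh}, but its benefit in an interference channel can be unbounded \cite{ST}. The benefit has been quantified for rate-limited feedback links \cite{VSA}, for different sets of feedback links \cite{SAYS}, and for feedback over a backward interference channel \cite{SWT,SCT}.

Chen, \"Ozg\"ur and Diggavi \cite{COD} observed that a multi-hop network has feedback built in, because the sources hear what the relays forward. They studied two source--relay--destination chains in the deterministic model of \cite{ADT}. The first hop is a symmetric interference channel with direct and cross strengths $n,m$. Each relay reaches its destination with strength $f$, and it is overheard by its own source and by the other source with strengths $\bar n$ and $\bar m$. They found the sum capacity $C_{\rm sum}$ except when $m/n<2/3$ and $0<\bar m<\bar n$. In that regime, with $e=\max\{n-m,m\}$, their bounds are
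\begin{equation}\label{eq:old}
\min\{2f,\ 2n-m,\ 2e+2\bar m\}\le C_{\rm sum}\le\min\{2f,\ 2n-m,\ 2e+2\bar n\}.
\end{equation}
The later converse of Suh, Cho and Tse for the symmetric two-way interference channel \cite[Theorem 1]{SCT} lowers the term $2e+2\bar n$ to $2e+2\max\{\bar n-\bar m,\bar m\}$. Together with the scheme of \cite{SWT}, this settles the case $f=\infty$. It does not settle finite $f$, where feedback and forwarding compete for the same signal levels.

In this paper we close the gap, as a special case of a more general result. We determine the entire capacity region, with no symmetry assumption and with an arbitrary matrix on each of the ten links. For the real single-antenna Gaussian network we determine the region to within an absolute constant.

The answer gives a simple rule for the cost of overhearing. The backward channel helps through three ranks per relay. Each rank is first computed with the relay confined to inputs that its destination cannot see. It then grows by one for each unit of relay--destination capacity that the message leaves unused, until it reaches its unconstrained value.

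Our scheme uses the common--private split of \cite{HK}, the resolution and relaying of interference from \cite{ST,VSA}, and the two feedback paths of \cite{SWT,COD}. It also uses interference neutralization \cite{MDFT}, which was combined with cross-link feedback in \cite{SCT}. The new part is a linear code that runs all of these together with the forwarded traffic, without requiring the sources to decode the individual symbols they overhear. The outer bound extends the arguments of \cite{EC,ST,SCT,COD}. Its main step is one inequality that yields both the sum-rate bounds and the weighted bounds.

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Section~\ref{sec:sketch} illustrates the scheme on two examples, and Section~\ref{sec:outer} proves the outer bound. Section~\ref{sec:concl} concludes. The full achievability proofs are in the appendix.

\section{System model}\label{sec:model}

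Throughout, $\{i,j\}=\{1,2\}$. Source S$i$ has a message $W_i$ for destination D$i$ and is helped by relay R$i$. The messages are independent and uniform. Source S$i$ sends $X_i$ and overhears $Z_i$. Relay R$i$ receives $Y_i$ and sends $U_i$. Destination D$i$ receives $D_i$. At each time $t=1,\dots,N$,
\begin{equation}\label{eq:model}
Y_i=G_{ii}X_i+G_{ij}X_j,\qquad Z_i=B_{ii}U_i+B_{ij}U_j,\qquad D_i=F_iU_i .
\end{equation}
Write $Y_i^t=(Y_i[1],\dots,Y_i[t])$, and likewise for other signals. The input $X_i[t]$ is a function of $(W_i,Z_i^{t-1})$, and $U_i[t]$ is a function of $Y_i^{t-1}$. The capacity region is the closure of the set of rate pairs $(R_1,R_2)$ at which each $W_i$ can be decoded from $D_i^N$ with vanishing error probability.

In the \emph{linear deterministic model}, the signals are vectors over a finite field $\F$, the ten matrices are arbitrary, and logarithms are to base $|\F|$.

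The \emph{shift model} \cite{ADT} is the special case in which each link is described by a nonnegative integer strength. A transmitter has as many levels as the strength of its strongest outgoing link, with level $1$ on top. A link of strength $s$ delivers each level $l\le s$ at height $s-l+1$, and symbols arriving at the same height add. The network of \cite{COD} is the symmetric shift model over $\F_2$.

In the \emph{Gaussian model}, the signals and the ten coefficients in \eqref{eq:model} are real scalars. Each input has average power at most $1$, independent white noise of unit variance is added to each of the six outputs, and logarithms are to base $2$. The \emph{associated shift model} gives strength $\lfloor\log_2\max\{1,|h|\}\rfloor$ to a link of gain $h$.

\section{Main results}\label{sec:results}

Let $(x)^+=\max\{x,0\}$. Define the link ranks
\[
n_i=\rk G_{ii},\quad m_i=\rk G_{ji},\quad \bar n_i=\rk B_{ii},\quad \bar m_i=\rk B_{ji},\quad f_i=\rk F_i ,
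\]
and the first-hop parameters
\[
a_i=\dim (G_{ii}\ker G_{ji}),\qquad e_i=\dim(G_{ii}\ker G_{ji}+\im G_{ij}),\qquad g_i=\rk[\,G_{ii}\ \ G_{ij}\,].
\]
For a subspace $J$ of the input space $\Uc_i$ of R$i$, define
\[
d_i(J)=\dim B_{ii}J,\qquad b_i(J)=\dim\bigl(B_{ii}(J\cap\ker B_{ji})+\im B_{ij}\bigr),\qquad r_i(J)=b_i(J)+\dim B_{ji}J .
\]
For each $\phi\in\{d,b,r\}$, put
\begin{equation}\label{eq:star}
\phi_i^\star=\min\{\phi_i(\Uc_i),\ \phi_i(\ker F_i)+f_i-R_i\}.
\end{equation}
Let $\Rc$ be the set of nonnegative pairs $(R_1,R_2)$ such that, for $i=1,2$,
\begin{align}
R_i&\le\min\{f_i,\ g_i,\ a_i+m_i\},\label{eq:R1}\\
R_i&\le n_i+d_j^\star,\label{eq:R2}\\
R_1+R_2&\le a_i+g_j,\label{eq:R3}\\
R_1+R_2&\le e_1+e_2+b_1^\star+b_2^\star,\label{eq:R4}\\
R_i+2R_j&\le a_j+g_j+e_i+r_i^\star.\label{eq:R5}
\end{align}
Expanding the minima and moving the rates to the left gives finitely many linear inequalities. Their coefficients and right sides are nonnegative integers.

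In the shift model, the link ranks are the strengths. If $J$ consists of the inputs whose top $s$ levels vanish, so that $s=0$ gives $\Uc_i$ and $s=f_i$ gives $\ker F_i$, then over every field
\begin{equation}\label{eq:shift}
\begin{gathered}
a_i=(n_i-m_i)^+,\qquad e_i=\max\{a_i,m_j\},\qquad g_i=\max\{n_i,m_j\},\\
d_i(J)=(\bar n_i-s)^+,\qquad b_i(J)=\max\{\bar n_i-\max\{s,\bar m_i\},\ \bar m_j\},\qquad r_i(J)=b_i(J)+(\bar m_i-s)^+ .
\end{gathered}
\end{equation}

\begin{theorem}[Outer bound]\label{thm:outer}
In the linear deterministic model, every achievable rate pair lies in $\Rc$.
\end{theorem}

\begin{theorem}[Inner bound]\label{thm:inner}
In the linear deterministic model, every pair in $\Rc$ is a limit of rate pairs of zero-error linear codes. Hence the capacity region is $\Rc$.
\end{theorem}

Specializing to the network of \cite{COD} gives its sum capacity for all parameters.

\begin{corollary}[Sum capacity]\label{cor:sum}
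In the symmetric shift model, with $e=\max\{n-m,m\}$,
\begin{equation}\label{eq:sum}
\begin{split}
C_{\rm sum}=\min\bigl\{&2f,\ \ \max\{2n-m,m\},\ \ 2n+2\bar n,\ \ 2e+2\max\{\bar n-\bar m,\bar m\},\\
&n+\max\{\bar n,f\},\ \ e+\max\{\bar n,f+\bar m\}\bigr\}.
\end{split}
\end{equation}
In particular, for $m/n\le2/3$,
\[
C_{\rm sum}=\min\bigl\{2f,\ \ 2n-m,\ \ 2e+2\max\{\bar n-\bar m,\bar m\},\ \ e+\max\{\bar n,f+\bar m\}\bigr\}.
\]
\end{corollary}

\begin{IEEEproof}
The region is symmetric and convex, so we may take $R_1=R_2=R$. Bound \eqref{eq:R3} reads $2R\le\max\{2n-m,m\}$, and it implies all of \eqref{eq:R1} except $R\le f$. Since $b_i^\star\le r_i^\star$, bound \eqref{eq:R5} follows by adding \eqref{eq:R3} and half of \eqref{eq:R4}. Bound \eqref{eq:R2} gives the third and fifth terms of \eqref{eq:sum}. Bound \eqref{eq:R4} gives the fourth term and
\[
2R\le e+f+\max\{\bar n-\max\{f,\bar m\},\bar m\}.
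\]
For $f\ge\bar m$ this is the sixth term, and for $f<\bar m$ both expressions are at least $2f$. When $m\le n$, the third and fifth terms are at least $\min\{2n,2f\}$ and can be dropped.
\end{IEEEproof}

\begin{remark}
For $(n,m,\bar n,\bar m,f)=(8,4,3,1,6)$, the bounds \eqref{eq:old} and \cite{SCT} give $10\le C_{\rm sum}\le12$. The true value is $11$. Thus both the inner and the outer bound had to be improved.
\end{remark}

\begin{remark}
Dedicated feedback is also a special case of \eqref{eq:model}: give each relay separate inputs for the sources and for its destination. Then $\phi_i(\ker F_i)=\phi_i(\Uc_i)$, and the last two terms of \eqref{eq:sum} disappear. These two terms therefore account for the whole loss due to overhearing.
\end{remark}

The same region describes the Gaussian network.

\begin{theorem}[Gaussian model]\label{thm:gauss}
Consider the real scalar Gaussian model with arbitrary gains, and let $\Rc$ be the region of its associated shift model.
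\begin{enumerate}
\item If $(R_1,R_2)$ is in the Gaussian capacity region, then $((R_1-20)^+,(R_2-20)^+)\in\Rc$.
\item If $(R_1,R_2)\in\Rc$, then $((R_1-2300)^+,(R_2-2300)^+)$ is in the Gaussian capacity region.
\end{enumerate}
\end{theorem}

We have not optimized the constants, and the second is far too large for numerical use. The point of the theorem is that the gap is uniform, with no exceptional set of gains.

\section{Sketches of the achievability proof}\label{sec:sketch}

Each packet passes through four phases in consecutive slots: transmission, feedback, resolution and forwarding. A new packet starts in every slot. Two examples over $\F_2$ show the mechanisms.

\subsection{Using both overheard links}

Let $(n,m,\bar n,\bar m,f)=(8,4,3,1,6)$, and treat two channel uses as one slot. A source then has eight upper and eight lower positions. At each relay, the upper positions of the other source land on the lower positions of its own source. A packet has three common bits and eight private bits.

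\emph{Phase 1:} Each source sends its common bits on upper positions and its private bits on the lower ones. Each relay obtains its three common bits, five private bits, and three sums of a private bit and a common bit of the other user.

\emph{Phase 2:} Each relay sends its first two common bits on level $1$. Once, on level $2$, it sends the sum that contains the third common bit of the other user. Level $3$ carries only old bits of the relay's own user, so each source can cancel it and read level $1$ of the other relay. Each source thus learns all three common bits of the other user.

\emph{Phase 3:} Each source sends these three bits on unused upper positions. Its relay resolves the three sums. The other relay already knows the bits and cancels them.

\emph{Phase 4:} Each relay forwards the remaining nine bits of the packet.

Each destination sees twelve positions per slot. Eleven carry data and one carries a sum. The sum rate is $11$ bits per channel use.

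\subsection{Using one overheard level twice}

Let $n_i=4$, $m_i=2$ and $\bar n_i=\bar m_i=1$, with $f_1=3$ and $f_2=4$. We achieve $(R_1,R_2)=(2,4)$.

\emph{Phase 1:} S1 sends $x_1,x_2$ on levels $3,4$, and S2 sends $y_1,\dots,y_4$. Relay R2 decodes its packet, and R1 obtains $x_1+y_1$ and $x_2+y_2$.

\emph{Phase 2:} On level $1$, R1 sends $x_1+y_1$ and R2 sends $y_2$. Both sources hear $x_1+y_1+y_2$. From this, S1 extracts $y_1+y_2$ and S2 extracts $x_1$.

\emph{Phase 3:} S1 sends $y_1+y_2$ and $x_1$ on levels $1,2$, which lets R1 decode both of its bits. S2 adds $x_1$ to its level $4$ and so neutralizes $x_1$ at R2. Relay R2 cancels $y_1+y_2$ itself.

\emph{Phase 4:} R1 forwards $x_1,x_2$ on levels $2,3$, and R2 forwards $y_1,y_3,y_4$ on levels $2,3,4$.

The spare level at D1 is necessary: for $f_1=2$, the pair $(2,4)$ violates \eqref{eq:R5}.

\section{Proof of the outer bound}\label{sec:outer}

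We prove Theorem~\ref{thm:outer} and the first part of Theorem~\ref{thm:gauss} together. The signals that pass from user $i$ to user $j$ are
\[
V_i=Y_j-G_{jj}X_j,\qquad T_i=Z_j-B_{jj}U_j,\qquad O_i=(V_i,T_i).
\]
In the deterministic model, $H$ is entropy and $\tilde O_i=(\tilde V_i,\tilde T_i)$ equals $O_i$. In the Gaussian model, $H$ is differential entropy minus $\frac12\log(2\pi\mathrm e)$ per scalar. There, as in \cite{TT}, $\tilde V_i$ and $\tilde T_i$ are $G_{ji}X_i$ and $B_{ji}U_i$ plus new independent unit noises. We write $\lesssim$ for an inequality that holds up to $o(N)$ in the deterministic model, and up to $o(N)$ plus an absolute constant times $N$ in the Gaussian model. We use three facts.

(F1) A sample has nonnegative entropy given messages, earlier samples, and simultaneous samples that contain other noises. The entropy is zero if these variables determine the inputs on which the sample depends. In particular, $I(W_i;A^N|W_j)\le H(A^N|W_j)$ for every tuple $A$ of signals used below.

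(F2) The entropies $H(\tilde V_i[t]\,|\,V_i[t])$, $H(\tilde T_i[t]\,|\,T_i[t])$ and $H(T_i[t]\,|\,\tilde T_i[t])$ are $0$ in the deterministic model and at most $1/2$ in the Gaussian model.

(F3) In the deterministic model, at each time,
\begin{gather*}
H(Y_i)\le g_i,\quad H(Y_i|X_j)\le n_i,\quad H(Y_i|\tilde V_i)\le e_i,\quad H(Y_i|V_i,X_j)\le a_i,\quad H(V_i)\le m_i,\quad H(D_i)\le f_i,\\
H(Z_i|U_j)\le d_i(\Uc_i),\qquad H(Z_i|\tilde T_i)\le b_i(\Uc_i),\qquad H(Z_i,\tilde T_i)\le r_i(\Uc_i).
\end{gather*}
If $D_i$ is added to the conditioning in the second line, $\Uc_i$ can be replaced by $\ker F_i$. All of these follow from $H(Ax|Bx)\le\dim(A\ker B)$ and the chain rule.

In the Gaussian model the same bounds hold on average over time, with $3$ added per scalar output. Indeed, an observation $hX+\text{noise}$ over a link of strength $s$ gives a linear estimate of $X$ with average squared error at most $1/(1+h^2)\le4^{-s}$. Also, a gain of strength $s$ has magnitude below $2^{s+1}$. By \eqref{eq:shift}, an output whose deterministic bound is $\rho$ can therefore be estimated with root mean square error at most $2\cdot2^\rho+2\cdot2^\rho+1<2^{\rho+3}$. The Gaussian maximum-entropy bound and concavity give the assertion.

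In a chain-rule expansion over time, \emph{the past} means the conditioning message, if any, and all earlier samples of the sequences being expanded.

\subsection{Proof of the bounds \eqref{eq:R1}--\eqref{eq:R3}}

Since $W_i\to Y_i^N\to D_i^N$ is a Markov chain, Fano's inequality gives $NR_i\lesssim I(W_i;D_i^N)\le I(W_i;Y_i^N)$. Hence
\begin{equation}\label{eq:slack}
0\le H(D_i^N|W_i)\lesssim N(f_i-R_i),\qquad 0\le H(Y_i^N|W_i)\lesssim N(g_i-R_i).
\end{equation}
This gives the first two bounds in \eqref{eq:R1}.

Next, $NR_i\lesssim H(Y_i^N,D_j^N,Z_j^N|W_j)$. Here the past determines $X_j[t]$ and $U_i[t]$, so
\[
NR_i\lesssim Nn_i+H(D_j^N|W_j)+Nd_j(\ker F_j).
\]
The same expansion without $D_j$ gives $NR_i\lesssim Nn_i+Nd_j(\Uc_j)$. With \eqref{eq:slack}, these prove \eqref{eq:R2}.

Given $W_j$, the sequences $O_i^t$ and $(Y_j^t,Z_j^t)$ determine each other. This follows by induction on $t$, because their samples at time $t$ differ by $(G_{jj}X_j[t],B_{jj}U_j[t])$, a function of the past. We may therefore define
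\begin{align*}
c_i&=H(O_i^N|W_j)=H(Y_j^N,Z_j^N|W_j),\\
\nu_i&=\sum_tH(V_i[t]\,|\,W_j,O_i^{t-1})=\sum_tH(Y_j[t]\,|\,W_j,Y_j^{t-1},Z_j^{t-1}).
\end{align*}
By (F1), (F3) and \eqref{eq:slack},
\begin{equation}\label{eq:nu}
\nu_i\le c_i,\qquad \nu_i\lesssim Nm_i,\qquad \nu_i\le H(Y_j^N|W_j)\lesssim N(g_j-R_j).
\end{equation}
Expand $H(O_i^N,Y_i^N|W_j)$ in the order $V_i[t],T_i[t],Y_i[t]$. The past determines $U_i[t]$ and $X_j[t]$, so the terms for $T_i[t]$ vanish and
\begin{equation}\label{eq:priv}
NR_i\lesssim H(O_i^N,Y_i^N|W_j)\lesssim\nu_i+Na_i .
\end{equation}
Now \eqref{eq:nu} and \eqref{eq:priv} give \eqref{eq:R3} and the last bound in \eqref{eq:R1}.

\subsection{Proof of the bounds \eqref{eq:R4} and \eqref{eq:R5}}

Define
\[
\theta_i=\sum_tH(\tilde T_i[t]\,|\,\tilde O_i^{t-1}),\qquad \mu_i=I(W_i;\tilde O_i^N),\qquad h_i=H(Z_i^N,\tilde O_i^N|W_i).
\]

\begin{claim}\label{cl:key}
$NR_i+c_j\lesssim Ne_i+h_i+\mu_i-\theta_i$.
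\end{claim}

\begin{IEEEproof}
Expand $H(Y_i^N,\tilde O_i^N)$ in the order $\tilde T_i[t],\tilde V_i[t],Y_i[t]$. The past determines $U_i[t]$, so the terms for $\tilde T_i[t]$ vanish. Therefore
\begin{equation}\label{eq:k1}
H(Y_i^N,\tilde O_i^N)\lesssim\sum_tH(\tilde V_i[t]\,|\,\tilde T_i[t],\tilde O_i^{t-1})+Ne_i=H(\tilde O_i^N)-\theta_i+Ne_i .
\end{equation}
The triple $(W_i,Y_i^N,Z_i^N)$ determines $X_i^N$ and $U_i^N$, and it is independent of the noises in $\tilde O_i^N$. Hence $H(Y_i^N,Z_i^N,\tilde O_i^N|W_i)=c_j$. The inequality $I(Y_i^N;Z_i^N|W_i,\tilde O_i^N)\ge0$ then reads
\begin{equation}\label{eq:k2}
H(Y_i^N,\tilde O_i^N|W_i)\ge c_j+H(\tilde O_i^N|W_i)-h_i .
\end{equation}
Subtract \eqref{eq:k2} from \eqref{eq:k1} and use $NR_i\lesssim I(W_i;Y_i^N,\tilde O_i^N)$.
\end{IEEEproof}

The term $-\theta_i$ can be set against either $h_i$ or $\mu_i$. The two choices give the two bounds.

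First, $\mu_i\le I(W_i;O_i^N,\tilde O_i^N|W_j)\le H(O_i^N,\tilde O_i^N|W_j)$. By (F2), this is $\lesssim c_i$. Expanding it instead in the order $V_i[t],\tilde V_i[t],\tilde T_i[t],T_i[t]$ shows that it is $\lesssim\nu_i+\theta_i$. Thus
\begin{equation}\label{eq:mu}
\mu_i\lesssim\min\{c_i,\ \nu_i+\theta_i\}.
\end{equation}

Second, in the expansion of $h_i$ the past determines $X_i[t]$, so the terms for $\tilde V_i[t]$ vanish. This gives $h_i\lesssim\theta_i+Nb_i(\Uc_i)$ and $h_i\lesssim Nr_i(\Uc_i)$. Moreover $h_i\le H(Z_i^N,\tilde O_i^N,D_i^N|W_i)$, because the difference is at least $H(D_i^N|W_i,Z_i^N,\tilde O_i^N,U_i^N)=0$. Expand this larger entropy in the order $\tilde T_i[t],D_i[t],Z_i[t]$, and then in the order $D_i[t],\tilde T_i[t],Z_i[t]$. The results are
\[
h_i\lesssim\theta_i+H(D_i^N|W_i)+Nb_i(\ker F_i),\qquad h_i\lesssim H(D_i^N|W_i)+Nr_i(\ker F_i).
\]
By \eqref{eq:slack} and \eqref{eq:star},
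\begin{equation}\label{eq:h}
h_i\lesssim\min\{\theta_i+Nb_i^\star,\ Nr_i^\star\}.
\end{equation}

Substituting the first alternatives of \eqref{eq:mu} and \eqref{eq:h} in Claim~\ref{cl:key} gives
\[
NR_i+c_j\lesssim N(e_i+b_i^\star)+c_i .
\]
The sum over $i=1,2$ is \eqref{eq:R4}. Substituting the second alternatives gives
\[
NR_i+c_j\lesssim N(e_i+r_i^\star)+\nu_i .
\]
By \eqref{eq:nu} and \eqref{eq:priv}, $N(R_j-a_j)\lesssim c_j$ and $\nu_i\lesssim N(g_j-R_j)$. This proves \eqref{eq:R5}, and with it Theorem~\ref{thm:outer}.

In the Gaussian model, each final inequality has used (F3) for at most six scalar outputs and (F2) at most four times. It therefore holds with $20$ added to its right side. If each $R_i$ is replaced by $(R_i-20)^+$, the left side of each expanded inequality either drops by at least $20$ or becomes zero. This proves the first part of Theorem~\ref{thm:gauss}.

\section{Conclusions}\label{sec:concl}

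We have determined the capacity region of the linear deterministic two-hop network with overhearing for arbitrary transfer matrices, and so settled the regime left open in \cite{COD}. Overheard feedback differs from dedicated feedback only through the unused capacity $f_i-R_i$ in \eqref{eq:star}. The same description holds for the real scalar Gaussian network up to an absolute constant. Our results do not cover interference at the destinations, and a Gaussian gap of practical size would need a different implementation of the code.

\section{Appendix -- Achievability proof details}

Subsections A--D prove Theorem~\ref{thm:inner}. Subsection E proves the second part of Theorem~\ref{thm:gauss}.

It suffices to treat rational pairs in $\Rc$. Grouping channel uses into one slot multiplies all ranks by the group size, so we may assume that $R_1,R_2$ are integers. A further grouping of $k$ slots gives the same matrices over the extension of $\F$ of degree $k$. Hence we may also assume that $|\F|$ is large in terms of the dimensions.

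A \emph{rank condition} is a lower bound on the rank of a matrix whose entries are affine in some free parameters. Finitely many rank conditions that can be met separately can be met together. Indeed, the product of suitable minors is a nonzero polynomial of bounded degree, and over a large field it has a nonzero value.

\subsection{Splitting the rates}

The definitions give
\begin{equation}\label{eq:basic}
\max\{a_i,m_j\}\le e_i,\qquad g_i-e_i\le n_i-a_i\le m_i .
\end{equation}
For the second chain, note that $\ker G_{ji}$ has codimension $m_i$. Applying $G_{ii}$ to this kernel and to the whole input space, and then adding $\im G_{ij}$ to both, cannot increase the codimension.

A pair of integers $(v_1,v_2)$, the common rates, is an \emph{admissible split} if
\[
(R_i-a_i)^+\le v_i\le\min\{R_i,\ m_i,\ g_j-R_j\},\qquad i=1,2.
\]
Admissible splits exist by \eqref{eq:R1} and \eqref{eq:R3}. Put
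\[
\Delta_i=R_i-v_i+v_j-e_i,\qquad \delta_i=(\Delta_i)^+,\qquad \gamma_i=(R_i-n_i)^+ .
\]
Relay R$i$ will lack $\delta_i$ equations because of interference, or $\gamma_i$ equations because its direct link is too weak. By \eqref{eq:R2}, $\gamma_j\le d_i^\star$. Admissibility gives
\begin{equation}\label{eq:room}
\delta_i>0\ \Rightarrow\ v_i+\delta_i\le g_i-e_i,\qquad\qquad \gamma_j>0\ \Rightarrow\ v_i+\gamma_j\le g_j-n_j .
\end{equation}
If $\delta_i>0$, then $R_i\le a_i+v_i\le a_i+g_i-e_i\le n_i$. Thus $\delta_i$ and $\gamma_i$ are never both positive.

\begin{lemma}\label{lem:split}
After possibly exchanging the users, some admissible split satisfies one of the following.
\begin{itemize}
\item[(A)] $\gamma_1,\gamma_2>0$.
\item[(B)] $\gamma_1=0<\gamma_2$ and $\delta_1\le r_1^\star$. If $\delta_1>0$, then $v_1=g_2-R_2$.
\item[(C)] $\gamma_1=\gamma_2=0$, $\delta_1\le r_1^\star$ and $\delta_2+(\delta_1-b_1^\star)^+\le b_2^\star$. If $\delta_1>b_1^\star$, then $v_1=g_2-R_2$.
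\end{itemize}
\end{lemma}

\begin{IEEEproof}
Consider the extreme split with $v_1$ largest and $v_2$ smallest, which minimizes $\Delta_1$. Suppose it has $\delta_1>0$. Then $v_2\ne0$, since $R_1-v_1\le a_1\le e_1$. Also $v_1\ne R_1$, since $v_2\le m_2\le e_1$. Finally $v_1\ne m_1$, by \eqref{eq:room} and \eqref{eq:basic}. Hence $v_2=R_2-a_2$ and $v_1=g_2-R_2$, and \eqref{eq:R5} gives
\[
\delta_1=R_1+2R_2-a_2-g_2-e_1\le r_1^\star .
\]
This proves the lemma when some $\gamma_i$ is positive.

Let $\gamma_1=\gamma_2=0$. The sum $\Delta_1+\Delta_2$ does not depend on the split, and it is at most $b_1^\star+b_2^\star$ by \eqref{eq:R4}. The attainable values of $\Delta_1$ form an interval of integers.

Suppose that $\min\Delta_i\le b_i^\star$ for both $i$. Take the largest attainable $\Delta_1\le b_1^\star$. Either $\Delta_1=b_1^\star$ or $\Delta_2$ is minimal, and in both cases $\Delta_2\le b_2^\star$. Since $b_1^\star\le r_1^\star$, (C) holds.

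Otherwise we may assume that the extreme split has $z=\delta_1-b_1^\star>0$. Then $\Delta_2+z\le b_2^\star$, and also $z\le r_1^\star-b_1^\star\le\bar m_1\le b_2^\star$. So (C) holds again.
\end{IEEEproof}

Fix such a split. The construction below uses only its admissibility, the conclusion of Lemma~\ref{lem:split}, and the inequalities $R_i\le f_i$ and $\gamma_j\le d_i^\star$.

\subsection{The first hop}

A packet of user $i$ has a common part $C_i\in\F^{v_i}$ and a private part $P_i\in\F^{R_i-v_i}$. It is sent as $A_iC_i+A_i'P_i$, where $G_{ji}A_i'=0$. With $\xi_i=(C_i,P_i,C_j)$, the two packets produce at R$i$ the signal
\[
M_i\xi_i=G_{ii}A_iC_i+G_{ii}A_i'P_i+G_{ij}A_jC_j .
\]
Let $K_i=\ker M_i$. Let $\Nc=\{x:G_{21}x\in\im G_{22}\}$ be the space of inputs of S1 that S2 can neutralize at R2.

\begin{lemma}\label{lem:first}
The matrices $A_i,A_i'$ can be chosen so that the following hold.
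\begin{itemize}
\item[(i)] $\dim K_i=\gamma_i+\delta_i$.
\item[(ii)] If $\delta_i>0$, then $C_i=0$ on $K_i$, and both $\xi_i\mapsto P_i$ and $\xi_i\mapsto C_j$ are injective on $K_i$. Also $\im G_{ij}\subseteq\im M_i$, and $\im G_{ii}$ has dimension at least $\delta_i$ modulo $\im M_i$.
\item[(iii)] If $\gamma_i>0$, then $C_j=0$ on $K_i$, and $\xi_i\mapsto C_i$ is injective on $K_i$. Also $\im G_{ij}$ has dimension at least $\gamma_i$ modulo $\im M_i$.
\item[(iv)] If $\delta_1>0$ and $v_1=g_2-R_2$, then $G_{11}\Nc$ has dimension at least $\delta_1-\gamma_2$ modulo $\im M_1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We use the defect form of Rado's theorem \cite{Rado}: if column $l$ of a matrix may be chosen freely in a subspace $\mathcal S_l$, then the least possible nullity is $\max_I\bigl(|I|-\dim\sum_{l\in I}\mathcal S_l\bigr)$, where $I$ ranges over all sets of columns. For $M_i$ this equals
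\[
\max\{0,\ R_i-v_i-a_i,\ v_j-m_j,\ R_i-n_i,\ \Delta_i,\ R_i+v_j-g_i\}=\gamma_i+\delta_i .
\]
Admissibility also allows $G_{ii}A_i'$ and $G_{ij}A_j$ to be injective. We impose all these rank conditions for both $i$. This gives (i), and hence $\rk M_i\le g_i-\gamma_i-\delta_i$.

If $\delta_i>0$, the $e_i+\delta_i$ columns belonging to $(P_i,C_j)$ lie in the space $G_{ii}\ker G_{ji}+\im G_{ij}$ of dimension $e_i$. Since $M_i$ has nullity $\delta_i$, they span this space and account for the whole kernel. Now (ii) follows from the two injectivity conditions and the bound on $\rk M_i$. If $\gamma_i>0$, the same argument applies to the $n_i+\gamma_i$ columns belonging to $(C_i,P_i)$, which lie in $\im G_{ii}$. This gives (iii).

For (iv), let $\mathcal Q$ be the quotient of $\im[\,G_{11}\ G_{12}\,]$ by $G_{11}\ker G_{21}+\im G_{12}$. The matrix $G_{11}$ maps onto $\mathcal Q$, and $\dim\mathcal Q\ge v_1+\delta_1$ by \eqref{eq:room}. The codimension of $\Nc$ is $g_2-n_2\le v_1+\gamma_2$. So $G_{11}\Nc$ contains $(\delta_1-\gamma_2)^+$ vectors that are independent in $\mathcal Q$. For some $A_1$, these vectors and the $v_1$ columns of $G_{11}A_1$ are jointly independent in $\mathcal Q$. We impose this rank condition as well. The vectors are then independent modulo $\im M_1$.
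\end{IEEEproof}

We now specify what is fed back. Let $s_i=\max\{\delta_i,\gamma_j\}$. The projections of $K_i$ and $K_j$ to the coordinates $C_j$ have dimensions $\delta_i$ and $\gamma_j$. Choose linear forms $\ell_{i1},\dots,\ell_{is_i}$ in $C_j$ such that
\begin{itemize}
\item the first $\delta_i$ are coordinates on the first projection, and the others vanish on it;
\item the first $\gamma_j$ are coordinates on the second projection, and the others vanish on it.
\end{itemize}
To do so, first pick $\min\{\delta_i,\gamma_j\}$ forms that are independent on both projections, which is a pair of rank conditions. Every form is a combination of these and of a form vanishing on the smaller projection. Forms of the latter kind therefore complete them to coordinates on the larger projection. The $s_i$ forms are independent, so $s_i\le v_j$.

From $M_i\xi_i$, relay R$i$ can compute every form that vanishes on $K_i$. In particular, it can compute
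\begin{equation}\label{eq:comp}
q_{ik}=\ell_{ik}(C_j)+\pi_{ik}(P_i)\quad(1\le k\le s_i),\qquad\qquad \ell_{jk}(C_i)\quad(\gamma_i<k\le s_j).
\end{equation}
Here $\pi_{ik}=0$ for $k>\delta_i$. For $k\le\delta_i$, the form $\pi_{ik}$ is chosen to make $q_{ik}$ vanish on $K_i$, which is possible by Lemma~\ref{lem:first}(ii).

\subsection{The second hop}

Each index $k\le s_i$ is served in one of two ways. If $k$ is \emph{direct}, R$i$ sends $q_{ik}$ along a vector $u_{ik}\in\Uc_i$, and we put $(y_{ik},y_{ik}')=(B_{ii}u_{ik},B_{ji}u_{ik})$. If $k$ is \emph{cross}, R$j$ sends $\ell_{ik}(C_j)$ along a vector $w_{ik}\in\Uc_j$, and we put $(y_{ik},y_{ik}')=(B_{ij}w_{ik},0)$. Define
\[
\Sigma_iC_j=\sum_{k\le s_i}\ell_{ik}(C_j)\,y_{ik},\qquad
\Theta_iP_i=\sum_{k\le s_i}\pi_{ik}(P_i)\,y_{ik}',\qquad
\Omega_jC_j=\sum_{k\le s_i\ \rm cross}\ell_{ik}(C_j)\,w_{ik}.
\]

\begin{lemma}\label{lem:second}
There are subspaces $J_i\supseteq\ker F_i$ of codimension at least $R_i$ in $\Uc_i$, and choices as above with all $u_{ik}\in J_i$, such that the following hold.
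\begin{itemize}
\item[(i)] The indices $k\le\gamma_j$ are direct, and their vectors $y_{ik}$ are independent.
\item[(ii)] The $s_i$ pairs $(y_{ik},y_{ik}')$ are independent. The vectors $y_{ik}$ alone are independent, except possibly when $i=1$ and $v_1=g_2-R_2$.
\item[(iii)] $\im\Sigma_i\cap\im\Theta_j=\{0\}$.
\item[(iv)] In cases (B) and (C), $B_{12}u_{2k}=0$ for every direct index $k\le s_2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We form $J_i$ by adjoining at most $f_i-R_i$ vectors to $\ker F_i$, which gives the required codimension. For a subspace $J$, the pairs $(B_{ii}u,B_{ji}u)$ with $u\in J$ and $(B_{ij}w,0)$ with $w\in\Uc_j$ span a space of dimension $r_i(J)$. Those among them with zero second component span a space of dimension $b_i(J)$.

\emph{Cases (A) and (B).} Both $d_i(J_i)$ and $r_i(J_i)$ are ranks of matrices that are affine in the adjoined vectors. Their maxima are $d_i^\star$ and $r_i^\star$, and we choose $J_i$ to attain both. Since $\gamma_j\le d_i^\star$, we can satisfy (i). In case (B) with $\delta_1>\gamma_2$, extend these pairs to $\delta_1\le r_1^\star$ independent pairs of the two kinds. This gives (ii). In case (A), $\delta_1=\delta_2=0$, so $\Theta_1=\Theta_2=0$. In case (B), $s_2=0$, so $\Sigma_2=\Theta_2=0$. Hence (iii) and (iv) hold.

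\emph{Case (C).} Here (i) is vacuous. Adjoin vectors one at a time. While $b_i(J)<b_i(\Uc_i)$, some vector of $\ker B_{ji}$ raises both $b_i$ and $r_i$ by one. After that, while $r_i(J)<r_i(\Uc_i)$, some vector raises $r_i$ by one. In this way we reach $b_i(J_i)=b_i^\star$ and $r_i(J_i)=r_i^\star$.

Let $z=(\delta_1-b_1^\star)^+$, so that $z\le r_1^\star-b_1^\star=\dim B_{21}J_1$. For $i=1$, take $\delta_1-z$ independent pairs with zero second component, and $z$ direct pairs with independent second components. Then $\rk\Theta_1\le z$. For $i=2$, take $\delta_2$ pairs with zero second component whose first components are independent modulo $\im\Theta_1$. This is possible because $\delta_2\le b_2^\star-z$. Then $\Theta_2=0$, and (ii)--(iv) hold.
\end{IEEEproof}

Let $\Lambda_i$ be a projection onto $\im\Sigma_i$ that vanishes on $\im\Theta_j$. Source S$i$ will apply it to what it overhears. The next lemma places the forwarded data so that no private symbol of the other user survives this projection.

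\begin{lemma}\label{lem:forward}
There is a linear map $L_i$ from packets of user $i$ to $\Uc_i$ such that
\begin{itemize}
\item[(i)] $\Lambda_jB_{ji}L_i(C_i,P_i)$ depends only on $C_i$;
\item[(ii)] the packet is determined by $\Omega_iC_i$ modulo $J_i$ together with $L_i(C_i,P_i)$ modulo $J_i+\im\Omega_i$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Put $\Psi=\Lambda_jB_{ji}$ and $\mathcal E=\im\Omega_i$. Let $\rho$ be the dimension of $\mathcal E$ modulo $J_i$. For cross indices, $\Psi w_{jk}=y_{jk}$, and these vectors are independent by Lemma~\ref{lem:second}(ii). So $\Psi$ is injective on $\mathcal E$. Since $\rk\Psi\le s_j\le v_i$, the space $\ker\Psi+\mathcal E$ has codimension at most $v_i-\rho$. The space $J_i+\mathcal E$ has codimension at least $R_i-\rho$.

It follows that $\ker\Psi$ contains $R_i-v_i$ vectors that are independent modulo $J_i+\mathcal E$. They can be extended by $v_i-\rho$ further vectors, keeping this independence. Let $L_i$ send the entries of $P_i$ along the first group. Along the second group, let it send $v_i-\rho$ forms that determine $C_i$ together with $\Omega_iC_i$ modulo $J_i$.
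\end{IEEEproof}

\subsection{The code}

User $i$ has packets $W_i[t]=(C_i[t],P_i[t])$ for $1\le t\le\tau$. All other packets are zero. In slots $t=1,\dots,\tau+3$ the nodes send
\begin{align}
U_i[t]&=\sum_{k\le s_i\ \rm direct}q_{ik}[t-1]\,u_{ik}+\Omega_iC_i[t-1]+L_iW_i[t-3],\label{eq:U}\\
X_i[t]&=A_iC_i[t]+A_i'P_i[t]+E_i\Lambda_iZ_i'[t-1]+Q_iZ_2'[t-1],\label{eq:X}
\end{align}
where
\[
Z_i'[t]=\Sigma_iC_j[t-1]+\Theta_jP_j[t-1]+B_{ij}L_jW_j[t-3].
\]
The matrices $E_i,Q_i$ are chosen below, subject to $G_{21}Q_1+G_{22}Q_2=0$.

By \eqref{eq:U}, $Z_i'[t]$ is what remains of $Z_i[t]$ after S$i$ removes all terms that depend on its own packets. Moreover, $Z_2'$ depends only on packets of user $1$, so S1 knows it too. Thus the sources can form \eqref{eq:X} as long as the relays have followed \eqref{eq:U}.

By Lemma~\ref{lem:forward}(i), $\Lambda_iZ_i'[t-1]$ equals $\Sigma_iC_j[t-2]$ plus a linear function of $C_j[t-4]$. The last terms of \eqref{eq:X} cancel at R2. Therefore no private symbol of user $j$ reaches R$i$, and
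\begin{equation}\label{eq:Y}
Y_i[t]=M_i\xi_i[t]+M_i'\xi_i[t-2]+M_i''\xi_i[t-4]
\end{equation}
for some matrix $M_i''$, where
\[
M_i'\xi_i=G_{ii}E_i\Sigma_iC_j+G_{ij}E_j\Sigma_jC_i+(G_{i1}Q_1+G_{i2}Q_2)(\Sigma_2C_1+\Theta_1P_1).
\]

\begin{claim}\label{cl:resolve}
The matrices $E_i,Q_i$ can be chosen so that, for both $i$, the map $M_i'$ is injective on $K_i$ modulo $\im M_i$.
\end{claim}

\begin{IEEEproof}
These are two rank conditions, so we may treat each $i$ separately. There is nothing to prove if $K_i=\{0\}$.

Let $\gamma_i>0$. On $K_i$ we have $C_j=0$, and $\Sigma_jC_i=\sum_{k\le\gamma_i}\ell_{jk}(C_i)y_{jk}$ is injective by Lemma~\ref{lem:second}(i). Take $Q_1=Q_2=0$. A suitable $E_j$ exists by Lemma~\ref{lem:first}(iii).

Let $\delta_i>0$. On $K_i$ we have $C_i=0$, and
\begin{equation}\label{eq:pair}
(\Sigma_iC_j,\,-\Theta_iP_i)=\sum_{k\le\delta_i}\ell_{ik}(C_j)\,(y_{ik},y_{ik}')
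\end{equation}
is injective by Lemma~\ref{lem:second}(ii). If the first component alone is injective, take $Q_1=Q_2=0$ and choose $E_i$ by Lemma~\ref{lem:first}(ii).

Otherwise $i=1$ and $v_1=g_2-R_2$. Let $K^0\subseteq K_1$ be the kernel of the first component, and let $z=\dim K^0>0$. By Lemma~\ref{lem:second}(i), $z\le\delta_1-\gamma_2$. By Lemma~\ref{lem:first}(ii) and (iv), there are inputs $x_1,\dots,x_{\delta_1}$ of S1, the first $z$ of them in $\Nc$, whose images under $G_{11}$ are independent modulo $\im M_1$. Let $Q_1$ take values in the span of the first $z$ inputs and be injective on $\Theta_1K^0$. A matching $Q_2$ exists by the definition of $\Nc$. Let $E_1$ take values in the span of the other inputs and be injective on $\Sigma_1K_1$.

On $K_1$ and modulo $\im M_1$, we have $M_1'\xi_1=G_{11}(E_1\Sigma_1C_2+Q_1\Theta_1P_1)$. If this vanishes, then first $\Sigma_1C_2=0$ and next $\Theta_1P_1=0$. By \eqref{eq:pair}, $\xi_1=0$.
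\end{IEEEproof}

\emph{Decoding at the relays.} We show by induction that after slot $t$, R$i$ knows $M_i\xi_i[t']$ for $t'\le t$ and $\xi_i[t']$ for $t'\le t-2$. In slot $t$ it removes the last term of \eqref{eq:Y} and obtains $M_i'\xi_i[t-2]$ modulo $\im M_i$. It already knows $M_i\xi_i[t-2]$, so Claim~\ref{cl:resolve} determines $\xi_i[t-2]$. Subtraction then gives $M_i\xi_i[t]$. By \eqref{eq:comp} and Lemma~\ref{lem:second}(i), the relay now has everything it needs to form $U_i[t+1]$.

\emph{Decoding at the destinations.} Since $J_i\supseteq\ker F_i$, destination D$i$ knows $U_i[t]$ modulo $J_i$. This removes the first sum in \eqref{eq:U}. In particular, it knows $L_iW_i[t-3]$ modulo $J_i+\im\Omega_i$. By induction it has obtained $\Omega_iC_i[t-3]$ modulo $J_i$ in slot $t-2$. Lemma~\ref{lem:forward}(ii) gives $W_i[t-3]$, and subtraction gives $\Omega_iC_i[t-1]$ modulo $J_i$.

The code is linear, has no errors, and has rates $R_i\tau/(\tau+3)$. Letting $\tau\to\infty$ proves Theorem~\ref{thm:inner}.

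\subsection{The Gaussian model}

Let $(R_1,R_2)\in\Rc$. Round both rates down to integers, and take a split from Lemma~\ref{lem:split}.

If $s_1=s_2=0$, no feedback is needed, and we use Gaussian superposition codes as in \cite{HK,ETW}. Give the common and private parts of user $i$ powers $1/2$ and $4^{-m_i}/2$. At R$i$, the noise and the other private part have total power at most $3$. Assign heights $n_i,a_i,m_j$ to the streams $C_i,P_i,C_j$. A stream of height $h\ge1$ arrives with power at least $4^h/2$. By admissibility and $\gamma_i=\delta_i=0$, the total rate of any set of these streams is at most its largest height $h$. Since $\frac12\log(1+4^h/6)\ge h-2$, lowering each stream's rate by $2$, or to zero, meets all the multiple-access constraints. The link to D$i$ supports rate $f_i$. The loss is at most $4$ bits per user.

From now on, some $s_i$ is positive. We construct the linear code over $\F_p$ for a large prime $p$, with one channel use per slot. We then emulate it by decoding sums of linear codewords, in the manner of \cite{NG,LFPNG}. A sum can be decoded by this method when its two terms arrive with equal amplitudes. We therefore first arrange that each level needs such an alignment at only one receiver.

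\emph{Step 1: limiting the overlaps.} In each hop, two receivers hear both transmitters. Call an interval of levels \emph{harmless} at such a receiver if it is silent, invisible there, determined by that receiver's own message, or received entirely above the other transmitter's signal. We arrange the following property for each hop:
\begin{quote}
One transmitter, the \emph{follower}, has its levels divided into at most three intervals, each of which is harmless at one of these two receivers.
\end{quote}
The other transmitter is the \emph{anchor}.

For the first hop, fix $i$ with $s_i>0$ and put $\sigma=v_i+s_i$. If $s_i=\delta_i$, then \eqref{eq:room} forces $g_i=n_i$ and $n_i-\sigma\ge e_i\ge m_j$. If $s_i=\gamma_j$, it forces $g_j=m_i$ and $m_i-\sigma\ge n_j$. In both cases $\sigma\le m_i$, using \eqref{eq:basic} in the first, and the top $\sigma$ levels of S$i$ are harmless at one relay. The levels beyond $m_i$ are invisible at R$j$. We delete levels $\sigma+1,\dots,m_i$ and take S$i$ as the follower.

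The deletion changes only $m_i,n_i,g_i,e_j,g_j$. Counting the occupied heights shows that they become, respectively,
\[
\sigma,\qquad \min\{n_i,a_i+\sigma\},\qquad \min\{g_i,e_i+\sigma\},\qquad \min\{e_j,a_j+\sigma\},\qquad \min\{g_j,n_j+\sigma\}.
\]
Admissibility and the definition of $\sigma$ give
\[
v_i\le\sigma,\qquad R_i\le a_i+\sigma,\qquad R_i+v_j\le e_i+\sigma,\qquad R_j-v_j+v_i\le a_j+\sigma,\qquad R_j+v_i\le n_j+\sigma .
\]
So the split stays admissible, and $\gamma_1,\gamma_2,\delta_1,\delta_2$ are unchanged. If $v_1=g_2-R_2$ held, it still holds, because $g_2$ cannot increase. Subsections B--D therefore apply to the reduced network.

For the second hop, the follower is R2. In cases (B) and (C), its top $\bar m_2$ levels depend only on $W_2$, by Lemma~\ref{lem:second}(iv) and \eqref{eq:U}. They are harmless at S2, and its other levels are invisible at S1.

In case (A), $n_2<R_2\le a_2+m_2$ forces $a_2=0$, so $P_2$ is empty. There are no cross indices, so $\Omega_2=0$. We may then make the following explicit choices in Lemmas~\ref{lem:second} and~\ref{lem:forward}. Let the $u_{2k}$ be the unit vectors of levels $\bar n_2-\gamma_1+1,\dots,\bar n_2$, and let $J_2$ be spanned by them and $\ker F_2$. Since $\gamma_1\le d_2^\star$, these levels exist, and at most $f_2-R_2$ of them lie among the top $f_2$. Let $L_2$ write the packet on $R_2$ other levels among the top $f_2$. The chosen interval depends only on $W_1$, so it is harmless at S1. The intervals above and below it depend only on $W_2$, so they are harmless at S2.

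\emph{Step 2: bands.} Consider one hop. A cut at $s$ separates level $s$ from level $s+1$. Let $\mathcal T$ consist of $0$, the follower's outgoing link strengths, and the boundaries between its intervals, so $|\mathcal T|\le6$. At receiver $k\in\{1,2\}$, follower level $l$ meets anchor level $l+o_k$, where $o_k$ is the anchor's strength minus the follower's strength. Let $\mathcal A$ consist of $0$, the anchor's outgoing strengths, $\mathcal T+o_1$ and $\mathcal T+o_2$, so $|\mathcal A|\le16$.

Cut the anchor at $\mathcal A$ and the follower at $\mathcal T$. Assign each follower interval to a receiver $k$ such that it is harmless at the other one, and cut it further at $\mathcal A-o_k$. The resulting pieces are called \emph{bands}. The anchor has at most $15$ bands and the follower at most $37$. On each link, a band is wholly visible or wholly invisible. At its assigned receiver, a visible follower band either occupies the same heights as one anchor band or meets no anchor level.

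\emph{Step 3: guard levels.} In each slot, each input level carries a linear form $\varphi_1(W_1)+\varphi_2(W_2)$. Restricting each $W_i$ to $\ker\varphi_i$ silences that level in that slot and costs each user at most one symbol. In this way we silence, in all slots, the first $22$ levels of every band, or the whole band if it is narrower. There are at most $104$ bands in the two hops. The cost is at most $2288$ symbols per user per slot.

\emph{Step 4: emulation.} Each slot becomes a block of $N$ Gaussian channel uses, carrying $\lfloor N/\log p\rfloor$ parallel copies of the code. The content of a band of width $\omega>22$ is then a vector over $\F_p$ of rate at most $\omega-22$ bits per channel use. Multiply it by a uniformly random generator matrix, shared by all bands of that width, and add an independent uniform dither. This gives a word $x\in\{0,\dots,p-1\}^N$. Matrices and dithers are drawn afresh for each block and are known to all nodes.

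A band that starts at level $s+1$ is sent as $\lambda2^{-s}(x/p-1/2)$, and silent bands are not sent. We take $\lambda=1/2$, except for a follower band that meets an anchor band at its assigned receiver. If the anchor and the follower reach that receiver with gains $h_{\rm a},h_{\rm f}$ of strengths $s_{\rm a},s_{\rm f}\ge1$, we take
\[
\lambda=\frac{h_{\rm a}2^{-s_{\rm a}}}{2\,h_{\rm f}2^{-s_{\rm f}}}.
\]
The two bands then arrive with equal amplitudes. In all cases $1/4\le|\lambda|\le1$, so each input has magnitude at most $\sum_{s\ge0}2^{-s-1}=1$.

A receiver first subtracts the follower bands that its own message determines. By Steps 1 and 2, the remaining visible bands form groups on disjoint ranges of heights. Each group is a single band or an aligned pair. This also holds at the destinations, which hear only one transmitter. Up to a known constant, a group on heights $h+1,\dots,h+\omega$ contributes $\beta(x/p+\chi)$ per channel use. Here $|\beta|\ge2^{h+\omega}/4$, $x$ is the sum of its symbols modulo $p$, and $\chi\in\{0,1\}$ is the carry. The word formed by these sums is a dithered codeword for the sum of the contents.

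The receiver decodes these words from the top down. Consider one channel use, with output $Y$, and let $x^+$ collect the symbols of the higher groups. The lower groups and the invisible bands have total magnitude at most $2\sum_{h'\le h}2^{h'}=4\cdot2^h$. With the noise, their mean square is at most $17\cdot4^h$. Given $Y$, $x^+$ and the at most $15$ carries, we can therefore estimate $x$ with mean square error at most $272p^24^{-\omega}$.

An integer that can be estimated with mean square error $\varepsilon$ has conditional entropy at most $\frac12\log\bigl(2\pi\mathrm e(\varepsilon+1/12)\bigr)$, as one sees by adding an independent uniform variable on $[-1/2,1/2]$. Since $x$ is uniform, for $p\ge2^\omega$ we obtain
\[
I(x;Y,x^+)\ \ge\ \omega-15-\tfrac12\log(2\pi\mathrm e\cdot273)\ >\ \omega-22 .
\]
Because of the dithers, the transmitted words are independent, uniform, and independent of the contents and the generator matrices. The word of any wrong candidate is therefore uniform and independent of all transmitted words and of the noise. By the union bound, joint typicality decoding of the group succeeds with probability tending to one as $N\to\infty$.

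After decoding its groups and adding back the bands it knew, each receiver has its exact output in the shift model. For fixed $\tau$ there are finitely many decoding steps, so the probability of any error tends to zero. Some choice of the matrices and dithers does at least as well as the average. Letting $\tau\to\infty$ gives rates at least $(\lfloor R_i\rfloor-2288)^+$. This proves the second part of Theorem~\ref{thm:gauss}.

\end{document}
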